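# Fading Makes Over-the-Air Federated Learning Purely Differentially Private: Sharp Rényi Bounds for Client-Driven Power Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the privacy of over-the-air federated learning (OTA-FL) with client-driven power balancing (CDPB). Kim, Seo and Choi gave a Rényi differential privacy (RDP) bound for this scheme that diverges with the order $\alpha$ and does not vanish as the number of clients $K$ grows. We show that neither feature is intrinsic. Although every injected noise is Gaussian, Rayleigh fading unknown to the server makes CDPB *purely* differentially private. Beyond an explicit number of clients, the pure privacy parameter is exactly $\tau\sqrt{8d\log(1/p)}$, for $\tau$ iterations, dimension $d$ and participation probability $p$. At finite orders we give closed-form upper and lower bounds with the same leading term, of order $\tau\alpha/K$. For fixed $d$ we determine the whole RDP curve up to a factor $1+o(1)$ as $K\to\infty$, uniformly over $1<\alpha\le\infty$. We also show that in large networks, at any fixed order, clients with poor channels should stay idle.

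## I. Introduction

Federated learning (FL) trains a shared model from updates that clients compute on their own data [2]. On a wireless uplink the clients can transmit simultaneously and let the channel add their updates, which is known as over-the-air FL (OTA-FL) [3]. The sum still carries information about each client. Differential privacy (DP) [4] limits this information, and Rényi DP (RDP) [5] tracks it over many iterations.

Random participation strengthens these guarantees. For noise of fixed variance, [6] gave a general RDP bound under subsampling, [7] computed the RDP of the sampled Gaussian mechanism, and [8] obtained the sharp leading term for batches of fixed size. In OTA-FL, [9] reduces to the sampled Gaussian mechanism by letting the clients know how many of them transmit. The analysis in [10] allows a random total variance and gives $(\epsilon,\delta)$-DP with $\delta>0$, provided that each participant adds a minimum amount of noise. More recently, [11] used dummy messages to mask observable participant counts, and [12] bounded the leakage from the final model when the server is trusted.

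Kim, Seo and Choi [1] proposed *client-driven power balancing* (CDPB), in which the server knows only the channel distribution. Clients with good channels (CwG) send their update and spend their spare power on Gaussian noise. Clients with poor channels (CwP) send noise (`noisy`), stay silent (`idle`), or flip a coin (`mixed`). Theorem 1 of [1] states that, for $\alpha\ge2$, $\tau$ iterations satisfy $(\alpha,\epsilon)$-RDP with
$$
\epsilon=\frac{\tau\log2}{\alpha-1}+\frac{\tau\alpha}{\alpha-1}\log\Big(1+p\,e^{(\alpha-1)W^2/\sigma_q^2}\Big).\tag{1}
$$
Here $p$ is the participation probability, $W$ bounds the updates, and $\sigma_q^2$ is the effective noise variance.

Three issues remain. First, (1) exceeds $\tau\log(1+p)$ however large the noise is. Second, it diverges as $\alpha\to\infty$, as does the exact RDP of the sampled Gaussian mechanism. Third, $\sigma_q^2$ is random and correlated with participation, so the results for fixed variance do not apply to CDPB.

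We address these issues by analyzing the law of the received signal itself. The spare received power of a CwG is exponentially distributed, and a Gaussian with exponential variance has Laplace tails [13]. Conditioning on the variance discards this protection. To our knowledge, pure DP has not previously been shown for OTA-FL with Gaussian artificial noise.

**Contributions.**

- We prove that CDPB satisfies pure DP for every dimension, network size and CwP strategy. We find the exact parameter for all sufficiently large $K$ (Theorem 1).
- We replace (1) by two-sided bounds for all real $\alpha>1$. Their common leading term is $2\tau\alpha p^2/\bar v$, where $\bar v$ is the mean normalized noise variance (Theorem 2).
- We determine the RDP curve asymptotically, uniformly over all orders (Theorem 3).
- We show that CDPB can beat the sampled Gaussian mechanism of equal variance and sampling rate by an unbounded factor in concentrated DP. For large networks and a fixed order, we also settle the choice of mixing probability left open in [1] (Corollaries 1 and 2).

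**Organization.** Section II describes the model. Section III states the privacy theorems, and Section IV applies them to power balancing. Section V gives a numerical example and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. OTA-FL with Client-Driven Power Balancing

There are $K\ge2$ clients, each with power budget $P$. In iteration $t$, client $k$ computes $g_{k,t}\in\mathbb R^d$ with $\|g_{k,t}\|\le W$. It uses only its dataset, the server's broadcasts and fresh private randomness. The power gains $h_{k,t}$ are i.i.d. exponential with mean $\bar h$ and are unknown to the server. As in the received-signal equations of [1], signals are real. The receiver noise is $\mathcal N(0,\sigma_z^2I_d)$ with $\sigma_z>0$.

Fix a threshold $h_{th}>0$, a balancing parameter $0<\rho\le Ph_{th}/W^2$, and $\omega\in[0,1]$.

- A CwG, for which $h_{k,t}\ge h_{th}$, adds noise $\mathcal N\big(0,\frac{P(h_{k,t}-h_{th})}{d\rho}I_d\big)$ to $g_{k,t}$. It sends the result scaled by $\sqrt{\rho/h_{k,t}}$.
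- A CwP sends $\mathcal N(0,\frac PdI_d)$ with probability $\omega$, and nothing otherwise.

Thus $\omega=0$ is `idle` and $\omega=1$ is `noisy`. We call $\rho=Ph_{th}/W^2$ the *full-power setting*. It is the rule used in [1, Appendix D].

### B. The Normalized Received Signal

Put $n=K-1$ and
$$
\lambda=\frac{h_{th}}{\bar h},\qquad p=e^{-\lambda},\qquad s=\frac{P\bar h}{d\rho W^2},\qquad v_0=\frac{\sigma_z^2}{\rho W^2}.
$$
After division by $\sqrt\rho\,W$, the signal received in one iteration is
$$
Y=\sum_{k=1}^KB_kx_k+\sqrt V\,Z,\qquad V=v_0+\sum_{k=1}^KU_k,\tag{2}
$$
where $\|x_k\|\le1$ and $Z\sim\mathcal N(0,I_d)$. The pairs $(B_k,U_k)$ are i.i.d. copies of a pair $(B,U)$, independent of $Z$, with $B\sim\mathrm{Bernoulli}(p)$.

Given $B=1$, the variable $U$ is exponential with mean $s$, by memorylessness. Given $B=0$, it is zero with probability $1-\omega$. Otherwise it is an exponential of mean $s$ conditioned to lie in $[0,s\lambda]$. Hence
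$$
u:=\mathbf E[U]=s\,[\,p+\omega(1-p-\lambda p)\,]\in[ps,s],\qquad \bar v:=\mathbf E[V]=v_0+Ku.
$$
We also write
$$
\kappa=\sqrt{2/s},\qquad \ell_j=\sqrt{\kappa^2+j/v_0},\qquad w(r)=\frac1{1-r^2/\kappa^2}\quad(0\le r<\kappa).
$$
In the full-power setting, $s=1/(d\lambda)$ and $\kappa=\sqrt{2d\log(1/p)}$.

### C. Differential Privacy and Rényi Differential Privacy

The server is honest but curious and observes all $\tau$ received signals. Two databases are adjacent if they differ only in the data of one client.

**Definition 1** *(RDP [5]).* For densities $\mu,\mu'$, let
$$
D_\alpha(\mu\|\mu')=\frac1{\alpha-1}\log\int\mu^\alpha\mu'^{\,1-\alpha},\qquad D_\infty(\mu\|\mu')=\log\operatorname{ess\,sup}\frac{\mu}{\mu'}.
$$
A mechanism is $(\alpha,\epsilon)$-RDP if its output laws on adjacent databases always satisfy $D_\alpha\le\epsilon$. The case $\alpha=\infty$ is pure $\epsilon$-DP.

Let $\epsilon^*(\alpha)$ be the least $\epsilon$ for which the server's view is $(\alpha,\epsilon)$-RDP under every update rule allowed above. From now on, $\mu$ and $\mu'$ denote the densities of (2) for $x_1=x$ and $x_1=x'$, with the same $x_2,\dots,x_K$.

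**Remark 1** *(Reduction to one iteration).* The divergence $D_\alpha$ is nondecreasing in $\alpha$, additive on products and jointly quasi-convex [14]. RDP adds under adaptive composition [5]. Therefore
$$
\epsilon^*(\alpha)=\tau\sup D_\alpha(\mu\|\mu'),
$$
where the supremum is over $x,x',x_2,\dots,x_K$ in the unit ball. Quasi-convexity handles randomized updates, and updates that are constant in $t$ give the lower bound.

## III. Privacy of OTA-FL with `noisy`/`idle`/`mixed`

### A. Pure Differential Privacy

**Theorem 1.** *For all values of the parameters,*
$$
\max\Big\{2\kappa,\ (d-1)\log\Big(1+\frac1{\sqrt{d(v_0+Ks)}}\Big)-\lambda\Big\}\le\frac{\epsilon^*(\infty)}\tau\le2\ell_d.\tag{3}
$$
*Moreover, $\epsilon^*(\infty)=2\tau\kappa$ whenever*
$$
K\ge K_0:=1+\frac d2(1+\Theta),\qquad\Theta:=\frac{(1-p)\,\ell_{d+2}^2\,e^{\ell_{d+2}}}{p^2\kappa^2}.
$$

*Proof:* See Appendix A. ∎

At every order, the RDP is therefore at most
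$$
2\tau W\sqrt{d\rho\,\big(2/(P\bar h)+1/\sigma_z^2\big)}.
$$
In the full-power setting with $K\ge K_0$, the exact pure parameter is $\tau\sqrt{8d\log(1/p)}$. It depends neither on the strategy nor on the receiver noise.

The threshold $K_0$ is exponential in $\ell_{d+2}$, but (3) is also tight for large models. If $d\to\infty$ with $K$ and the physical parameters fixed, the second lower bound is $(1+o(1))\sqrt{d/v_0}$. The two sides of (3) then differ by a factor of at most $\sqrt5+o(1)$.

### B. Rényi Differential Privacy at Finite Orders

**Theorem 2.** *Let $1<\alpha<\infty$, $0<\eta<1$ and $v_\eta=v_0+(1-\eta)Ku$. Then*
$$
\frac{\epsilon^*(\alpha)}\tau\le\frac{2\alpha(1+\eta)^2p^2}{v_\eta}\exp\Big(\frac{12\alpha}{v_\eta}+\frac6{\sqrt{v_\eta}}\Big)+2\exp\Big(2\alpha\ell_d-\frac{\eta^2Kp}4\Big).\tag{4}
$$
*If $2\alpha p/\bar v<\kappa$ and $w=w(2\alpha p/\bar v)$, then*
$$
\frac{\epsilon^*(\alpha)}\tau\ge\frac{2\alpha p^2}{\bar v}\Big(2-w^6-\frac{\alpha(p+uw)}{\bar v}\Big).\tag{5}
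$$
*Consequently, along any sequence of parameters with $\alpha=o(\min\{K,\bar v\})$ and $\alpha\ell_d+\log(\bar v/p)=o(Kp)$,*
$$
\epsilon^*(\alpha)=(1+o(1))\,\frac{2\tau\alpha p^2}{\bar v}.\tag{6}
$$

*Proof:* See Appendix B. ∎

Sampling thus contributes its full factor $p^2$, and the noise of all clients is pooled. The dimension may grow in (6). In the full-power setting with $p$, $\alpha$ and the per-symbol signal-to-noise ratio $s/v_0$ fixed, we have $\bar v\asymp K/d$ and $\ell_d\asymp d$. The conditions then reduce to $d=o(K)$.

**Remark 2** *(Disclosed counts).* The estimator in [1] divides by the number of CwG. The upper bounds in (3) and (4) remain valid when this number is disclosed to the server, as their proofs show.

**Remark 3** *(The mean variance is not enough).* Take `idle`, $d\ge5$, $\alpha\ge2$, a unit vector $x$, and $x'=x_2=\dots=x_K=0$. Let $A$ be the ball of radius $\sqrt{v_0}$ around $x$, and let $v_0\to0$ with everything else fixed.

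The event that only client 1 is a CwG and $U_1\le v_0$ gives $\mu(A)\ge cv_0$ for a constant $c>0$. Centered isotropic Gaussian densities are bounded on $A$ uniformly in the variance, so $\mu'(A)=O(v_0^{d/2})$. Hence $\mu(A)^\alpha\mu'(A)^{1-\alpha}\to\infty$, and so $\epsilon^*(\alpha)\to\infty$. In contrast, (1) stays bounded if $\sigma_q^2$ is replaced by its mean. That substitution is therefore not valid in general, and a term depending on $v_0$ is needed in (4).

### C. The Full Privacy Curve

For $0\le r<\kappa$ and $|c|\le1$, define
$$
M_c(r)=\mathbf E\big[e^{rcB+r^2U/2}\big]=(1-p)\,m(r)+p\,w(r)e^{rc},
$$
$$
m(r)=1-\omega+\omega\,w(r)\,\frac{1-p^{1/w(r)}}{1-p}.
$$
Let $\Lambda_c=\log M_c$ and $I_c(r)=r\Lambda_c'(r)-\Lambda_c(r)$. For $0<\beta\le\infty$, set
$$
L=\Lambda_1-\Lambda_{-1},\qquad J=\min_{|c|\le1}I_c,\qquad\mathcal E(\beta)=\sup_{0\le r<\kappa}\Big\{L(r)-\frac{J(r)}\beta\Big\}.
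$$

**Theorem 3.** *Fix $d,p,s,v_0$ and $\omega$. Then*
$$
\lim_{K\to\infty}\ \sup_{1<\alpha\le\infty}\Big|\frac{\epsilon^*(\alpha)}{\tau\,\mathcal E(\alpha/K)}-1\Big|=0.
$$
*The function $\mathcal E$ is positive, continuous and nondecreasing. It satisfies $\mathcal E(\beta)\sim2p^2\beta/u$ as $\beta\to0$, and $\mathcal E(\beta)\to\mathcal E(\infty)=2\kappa$ as $\beta\to\infty$.*

*Proof:* See Appendix C. ∎

Here $L(r)$ is the privacy loss at an atypical received signal, and $KJ(r)$ is the exponent of its probability. The minimum over $c$ selects the least favorable updates of the other clients. The curve is linear for $\alpha\ll K$ and flat for $\alpha\gg K$. No valid bound can improve on it by a constant factor at any order.

## IV. Consequences for Client-Driven Power Balancing

### A. Comparison with the Sampled Gaussian Mechanism

The zero-concentrated DP parameter [15] of CDPB is $\epsilon_{\rm z}=\sup_{1<\alpha<\infty}\epsilon^*(\alpha)/\alpha$. For Gaussian noise, sampling is known not to reduce this parameter by more than a constant factor [16].

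**Corollary 1.** *For `idle`, with $d,p,s,v_0$ fixed and $K\to\infty$,*
$$
(1-o(1))\,\frac{2\tau p^2}{\bar v}\le\epsilon_{\rm z}\le(1+o(1))\,e^{3\kappa}\,\frac{2\tau p^2}{\bar v}.
$$
*If $V$ is replaced in (2) by the constant $\bar v$, the corresponding parameter is at least $\tau/(2\bar v)$.*

*Proof:* See Appendix D. ∎

The limiting gain over the exact sampled Gaussian guarantee is at least $e^{-3\kappa}/(4p^2)$. It is unbounded as $p\to0$, even in the full-power setting.

### B. The Mixing Probability

We measure accuracy by the worst-case mean squared error of $WY/(Kp)$, which is an unbiased estimate of the average update. By (2),
$$
\mathrm{MSE}=\frac{W^2}K\Big(\frac{1-p}p+\frac{d\,\bar v}{Kp^2}\Big).\tag{7}
$$
Its two terms correspond to the sampling and noise terms of the convergence bounds in [1].

**Corollary 2.** *Consider the full-power setting with $d,P,W,\bar h,\sigma_z$ fixed. For every $\omega>0$ and every threshold, there is a smaller threshold with the following property. For each fixed $\alpha\in(1,\infty]$ and all sufficiently large $K$, `idle` at the smaller threshold has both a strictly smaller $\epsilon^*(\alpha)$ and a strictly smaller MSE.*

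*Proof:* See Appendix D. ∎

## V. Numerical Example

Take `idle` at full power with $K=10^5$, $d=100$, $p=1/2$, $v_0=s$ and $\alpha=2$. Then $\bar v\approx721.4$ and $\ell_d\approx84.1$. With $\eta=0.18$, Theorem 2 gives
$$
1.38\times10^{-3}\le\epsilon^*(2)/\tau\le3.2\times10^{-3}.
$$
The bound (1) exceeds $1.5$ per iteration for every value of $\sigma_q^2$.

## VI. Conclusion

Because the server does not know the channel gains, CDPB satisfies pure DP. We bounded its RDP for all parameters and determined the entire curve for large networks. The pure guarantee relies on the exponential tail of the Rayleigh power gain, and Theorem 3 keeps the dimension fixed. Other fading laws, and the full curve when $d$ grows with $K$, remain open.

## Appendix A: Proof of Theorem 1

For $j>0$ and $z\in\mathbb R^d$, let $\phi_{j,v}(z)=v^{-j/2}e^{-\|z\|^2/(2v)}$.

**Lemma 1.** *Let $v\ge v_0$, and let $V-v$ be a sum of $N+1\ge1$ independent exponentials of mean $s$. Then*
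$$
\mathbf E\Big[\frac{\|z\|^2}{V^2}\phi_{j,V}(z)\Big]\le\mathbf E\Big[\Big(\kappa^2+\frac{j-2N}V\Big)\phi_{j,V}(z)\Big].\tag{8}
$$
*In particular, $z\mapsto\log\mathbf E[\phi_{j,V}(z)]$ is $\ell_j$-Lipschitz.*

*Proof:* For $a>v$, let $\psi(a)=(a-v)^Ne^{-a/s}\phi_{j,a}(z)$. Then $\int_v^\infty\psi'=-\psi(v+)\le0$, while
$$
\frac{2\psi'(a)}{\psi(a)}=\frac{2N}{a-v}-\kappa^2-\frac ja+\frac{\|z\|^2}{a^2}\ \ge\ \frac{\|z\|^2}{a^2}-\kappa^2-\frac{j-2N}a.
$$
Multiplying by $\psi$ and integrating gives (8). Since $\nabla\phi_{j,V}(z)=-(z/V)\phi_{j,V}(z)$, the Cauchy–Schwarz inequality and $V\ge v_0$ give $\|\nabla\mathbf E\phi_{j,V}\|^2\le\ell_j^2(\mathbf E\phi_{j,V})^2$. ∎

*Upper bound.* Condition on all $B_k$ and on the $U_k$ of the CwP. If $B_1=0$, the two conditional densities coincide. If $B_1=1$, they are translates by $x-x'$ of a function covered by Lemma 1 with $j=d$. Their ratio is thus at most $e^{2\ell_d}$, as for the Laplace mechanism [4]. Averaging preserves this bound, whether or not $\sum_kB_k$ is disclosed.

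*Upper bound for $K\ge K_0$.* Write
$$
\mu(y)=(1-p)f_0(y)+pf(y-x),
$$
where $f_0$ and $f$ do not depend on $x$. It suffices to show that $\log f$ is $\kappa$-Lipschitz.

In this step all expectations are conditional on $B_1=1$. Put $N=\sum_{k\ge2}B_k$, $S=\sum_{k\ge2}B_kx_k$ and $\Phi=\phi_{d+2,V}(y-S)$. Then $f(y)=(2\pi)^{-d/2}\mathbf E[\phi_{d,V}(y-S)]$. Cauchy–Schwarz and (8), applied under the conditioning above, give
$$
\|\nabla f(y)\|^2\le\kappa^2f(y)^2+(2\pi)^{-d/2}f(y)\,\mathbf E[(d-2N)\Phi].\tag{9}
$$
We show that the last expectation is nonpositive.

Fix $k\ge2$ and condition on $(B_i,U_i)$ for $i\notin\{1,k\}$. Set
$$
v=v_0+\sum_{i\ne1,k}U_i,\qquad z=y-\sum_{i\ne1,k}B_ix_i,\qquad F_b(z)=\mathbf E[\phi_{d+2,\,b+U_1}(z)]\quad(b\ge v_0).
$$
By Lemma 1, $\log F_b$ is $\ell$-Lipschitz, where $\ell=\ell_{d+2}$. Since $b^{j/2}\phi_{j,b}(z)$ is nondecreasing in $b$, we also have $F_{b+t}\ge e^{-(d+2)t/(2v_0)}F_b$ for $t\ge0$.

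Let $U'$ be exponential with mean $s$, and let $0\le a\le s\lambda$. By memorylessness,
$$
\begin{aligned}
\mathbf E[F_{v+U'}(z-x_k)]&\ge e^{-\ell}e^{-a/s}\,\mathbf E[F_{v+a+U'}(z)]\\
&\ge e^{-\ell}p\,\mathbf E\big[e^{-(d+2)U'/(2v_0)}\big]F_{v+a}(z)=e^{-\ell}p\,\frac{\kappa^2}{\ell^2}\,F_{v+a}(z).
\end{aligned}
$$
Average $a$ over the law of $U_k$ given $B_k=0$. This yields $\mathbf E[(1-B_k)\Phi]\le\Theta\,\mathbf E[B_k\Phi]$. Summing over $k\ge2$,
$$
\mathbf E[N\Phi]\ge\frac n{1+\Theta}\,\mathbf E[\Phi]\ge\frac d2\,\mathbf E[\Phi].
$$
So (9) gives $\|\nabla\log f\|\le\kappa$.

*Lower bounds.* Take a unit vector $x$ and $x'=-x$. Then
$$
e^{D_\infty(\mu\|\mu')}\ge\frac{\mathbf E_\mu e^{r\langle x,Y\rangle}}{\mathbf E_{\mu'}e^{r\langle x,Y\rangle}}=\frac{M_1(r)}{M_{-1}(r)}.
$$
As $r\uparrow\kappa$, we have $w(r)\to\infty$. Meanwhile $m(r)\le1/p$, because $U\le s\lambda$ when $B=0$. The ratio therefore tends to $e^{2\kappa}$.

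The second bound is a volume argument in the spirit of [17]. Take $x'=x_2=\dots=x_K=0$, so that $f$ is radial, and put $\epsilon=\epsilon^*(\infty)/\tau$. The densities are continuous, so $pf(y-x)\le e^\epsilon\mu'(y)$ for all $y$ and all $\|x\|\le1$. Choose $x=y/\|y\|$ and integrate over $\|y\|>1$ in polar coordinates. For $\Xi$ with density $f$, this gives
$$
e^\epsilon\ge p\,\mathbf E\big[(1+1/\|\Xi\|)^{d-1}\big].
$$
The function $a\mapsto(1+1/a)^{d-1}$ is convex and nonincreasing, and $\mathbf E\|\Xi\|\le\sqrt{d(v_0+Ks)}$. Jensen's inequality completes the proof. ∎

## Appendix B: Proof of Theorem 2

The leading constant in the next lemma is known [8]. We need a form that stays accurate for all $\alpha=o(v)$.

**Lemma 2.** *Let $x,x',z$ lie in the unit ball, let $0\le q\le1$, and put $\nu_x=(1-q)\mathcal N(z,vI_d)+q\,\mathcal N(x,vI_d)$. Then*
$$
D_\alpha(\nu_x\|\nu_{x'})\le\frac{2\alpha q^2}v\,e^{12\alpha/v+6/\sqrt v}.
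$$

*Proof:* Let $Z_t$ be a standard Brownian motion in $\mathbb R^d$, and put
$$
a=x-z,\qquad\xi=e^{\langle a,Z_t\rangle-t\|a\|^2/2},\qquad A=1-q+q\xi,\qquad\gamma=q\xi/A.
$$
Define $a',\xi',A',\gamma'$ in the same way from $x'$. With $H(t)=\mathbf E[A^\alpha A'^{\,1-\alpha}]$, we have $H(0)=1$ and $(\alpha-1)D_\alpha=\log H(1/v)$.

Since $dA=A\gamma\langle a,dZ_t\rangle$, Itô's formula gives
$$
(\log H)'(t)=\tfrac12\alpha(\alpha-1)\,\hat{\mathbf E}\|\gamma a-\gamma'a'\|^2,
$$
where $\hat{\mathbf E}$ is the expectation weighted by $A^\alpha A'^{\,1-\alpha}/H(t)$. The integrands grow at most exponentially in $\|Z_t\|$, so the stochastic integral has mean zero.

If $\gamma\ge\gamma'$, write $\gamma a-\gamma'a'=\gamma'(a-a')+(\gamma-\gamma')a$, and argue symmetrically otherwise. The vectors $a$, $a'$ and $a-a'$ have norm at most 2, so
$$
\|\gamma a-\gamma'a'\|\le2\max\{\gamma,\gamma'\}\le2q\max\{1,\xi,\xi'\}.
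$$
As a function of $Z_t$, the logarithm of the weight has gradient $\gamma a+(\alpha-1)(\gamma a-\gamma'a')$, of norm at most $2\alpha$. A Gaussian shift by $jta$ therefore gives $\hat{\mathbf E}[\xi^j]\le e^{2j(j-1)t+4\alpha jt}$ for $j\ge2$, and likewise for $\xi'$. Hence
$$
\hat{\mathbf E}\max\{1,\xi,\xi'\}^2\le\big(1+\hat{\mathbf E}\xi^j+\hat{\mathbf E}\xi'^{\,j}\big)^{2/j}\le3^{2/j}e^{4(j-1)t+8\alpha t}.
$$
For $j=2+3/(4\sqrt t)$, this is at most $e^{12\alpha t+6\sqrt t}$. Integrating over $0<t\le1/v$ proves the lemma. ∎

**Lemma 3.** *Let $\mu=(1-\delta)\mu_g+\delta\mu_b$ and $\mu'=(1-\delta)\mu'_g+\delta\mu'_b$ be mixtures of probability densities. If $D_\alpha(\mu_g\|\mu_g')\le a$ and $\mu\le e^b\mu'$, then $D_\alpha(\mu\|\mu')\le a+\delta e^{\alpha b}$.*

*Proof:* Let $R=\mu/\mu'$. We have
$$
\mu^\alpha\mu'^{\,1-\alpha}=\alpha R^{\alpha-1}\mu-(\alpha-1)R^\alpha\mu'.
$$
Young's inequality gives $\alpha R^{\alpha-1}\mu_g-(\alpha-1)R^\alpha\mu_g'\le\mu_g^\alpha\mu_g'^{\,1-\alpha}$. Substituting the mixtures and integrating,
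$$
e^{(\alpha-1)D_\alpha(\mu\|\mu')}\le(1-\delta)e^{(\alpha-1)a}+\delta\alpha e^{(\alpha-1)b}\le e^{(\alpha-1)a}+\delta\big(\alpha e^{(\alpha-1)b}-1\big).
$$
Finally, $\alpha e^{(\alpha-1)b}-1\le(\alpha-1)(1+b)e^{(\alpha-1)b}\le(\alpha-1)e^{\alpha b}$. Taking logarithms proves the claim. ∎

We will also use the moment bound
$$
\mathbf E[U^i]\le i!\,s^{i-1}u\qquad(i\ge1).\tag{10}
$$
It follows by induction from $\mathbf E[U^i]\le is\,\mathbf E[U^{i-1}]$ for $i\ge2$. On $\{B=1\}$ this step is an equality. On $\{B=0\}$ it follows from $\int_0^\lambda h^ie^{-h}dh\le i\int_0^\lambda h^{i-1}e^{-h}dh$.

*Proof of (4).* Let $T=\sum_kB_k$ and $\mathcal G=\{T\le(1+\eta)Kp,\ V\ge v_\eta\}$. The binomial Chernoff bound gives $\Pr[T>(1+\eta)Kp]\le e^{-\eta^2Kp/3}$. By (10), $\mathbf E[e^{-tU}]\le e^{-tu+t^2su}$ for $t\ge0$. Taking $t=\eta/(2s)$ gives $\Pr[V<v_\eta]\le e^{-\eta^2Ku/(4s)}$. Since $u\ge ps$,
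$$
\Pr[\mathcal G^c]\le2e^{-\eta^2Kp/4}.
$$

The pairs $(B_k,U_k)$ are exchangeable. Given $(T,V)$, the set of CwG is therefore uniform among the sets of size $T$. For $0<T<K$, we generate it by the usual coupling for sampling without replacement [6], [8]. Pick $k\ne1$ uniformly, and then a uniform set of $T-1$ clients outside $\{1,k\}$. Add client 1 with probability $T/K$, and client $k$ otherwise.

Given the first two choices, the two laws of $Y$ are a common translate of the pair in Lemma 2, with $z=x_k$, $q=T/K$ and $v=V$. The cases $T=0$ and $T=K$ correspond to $q=0$ and $q=1$. By quasi-convexity, the divergence between the two laws of $(Y,T)$ given $\mathcal G$ is at most the first term of (4). Appendix A bounds the likelihood ratio of $(Y,T)$ by $e^{2\ell_d}$. Lemma 3 now gives (4), with or without $T$ disclosed.

**Lemma 4.** *For $0<r<\kappa$, $|c|\le1$ and $r'=r(1-1/\alpha)$,*
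$$
\frac{\epsilon^*(\alpha)}\tau\ge\frac r{r'}\Lambda_1(r')-\Lambda_{-1}(r)-\frac{r^2}\alpha\Big(\frac{v_0}2+n\max_{r'\le a\le r}\frac{I_c(a)}{a^2}\Big).
$$

*Proof:* Take a unit vector $x$, with $x'=-x$ and $x_k=cx$ for $k\ge2$. Hölder's inequality, used as in the probability preservation bound of [5], gives
$$
D_\alpha(\mu\|\mu')\ge\frac r{r'}\log\mathbf E_\mu e^{r'\langle x,Y\rangle}-\log\mathbf E_{\mu'}e^{r\langle x,Y\rangle}.
$$
The two logarithms equal $\Lambda_1(r')+n\Lambda_c(r')+v_0r'^2/2$ and $\Lambda_{-1}(r)+n\Lambda_c(r)+v_0r^2/2$. Now use $(\Lambda_c(a)/a)'=I_c(a)/a^2$ and $r-r'=r/\alpha$. ∎

*Proof of (5).* Apply Lemma 4 with $c=0$ and $r=2\alpha p/\bar v$. Jensen's inequality gives $\Lambda_1(r')\ge pr'$. By (10), the power series of $M_0-1$ is dominated coefficientwise by that of $(u/s)(w(\cdot)-1)$. Therefore
$$
\Lambda_{-1}(r)\le M_0(r)-1+pw(e^{-r}-1)\le-pr+(p+uw)r^2/2.
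$$
For $0\le a\le r$, the same domination and $M_0\ge1$ give
$$
\Lambda_0''(a)\le M_0''(r)\le uw^3(1+3r^2/\kappa^2)\le uw^6.
$$
Since $I_0'(a)=a\Lambda_0''(a)$, we get $I_0(a)/a^2\le uw^6/2$. Altogether,
$$
\frac{\epsilon^*(\alpha)}\tau\ge2pr-\frac{(p+uw)r^2}2-\frac{r^2\bar vw^6}{2\alpha},
$$
which is (5).

*Proof of (6).* For each fixed $\eta$, the second term of (4) is $o(\alpha p^2/\bar v)$ and the exponential factor in the first term tends to 1. Letting $\eta\downarrow0$ gives the upper bound. For the lower bound, $ps\le u\le\bar v/K$ implies $r^2/\kappa^2\le2\alpha^2/(K\bar v)\to0$ and $\alpha u/\bar v\to0$. The bracket in (5) thus tends to 1. ∎

## Appendix C: Proof of Theorem 3

*Properties of $\mathcal E$.* Let $q_c(r)=p\,w(r)e^{rc}/M_c(r)$. Since $1\le m\le w$, we have $q_c\ge q_*:=pe^{-\kappa}$.

Let $X=cB+\sqrt U\,G$, with $G$ standard normal. The quantity $I_c(r)$ is the relative entropy of the law of $(B,X)$ tilted by $e^{rX}$, with respect to the untilted law. Under the tilt, $B=1$ has probability $q_c$. Keeping only the term for $B=1$ in the chain rule gives
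$$
I_c(r)\ge q_c\,[\,2(w-1)-\log w\,]\ge q_c\,(w-1)=q_c\,w\,r^2/\kappa^2.\tag{11}
$$
Hence $J(r)\ge q_*r^2/\kappa^2$, and $J(r)\to\infty$ as $r\uparrow\kappa$.

Because $0\le L(r)\le2r$, only $r=O(\beta)$ matters in the supremum defining $\mathcal E(\beta)$. Near zero, $L(r)=2pr+O(r^2)$. Also $J(r)=ur^2/2+O(r^3)$, since $\Lambda_c''(0)=u+p(1-p)c^2$. This gives $\mathcal E(\beta)=2p^2\beta/u+O(\beta^2)$.

The function $\mathcal E$ is nondecreasing, and hence positive. It is finite and convex in $1/\beta$, and hence continuous. Its limit at infinity is $\sup L$, which equals $2\kappa$ by Appendix A.

*Reduction to sequences.* By compactness, it suffices to treat sequences $\alpha=\alpha_K$ with $\alpha/K\to\beta\in[0,\infty]$. The case $\beta=0$ follows from (6).

For $0<\beta<\infty$, Lemma 4 with $r$ and $c$ fixed gives $\liminf\epsilon^*(\alpha)/\tau\ge L(r)-I_c(r)/\beta$. The lower limit is thus at least $\mathcal E(\beta)$. For $\beta=\infty$, this bound and monotonicity in $\alpha$ give a lower limit of at least $2\kappa$, and Theorem 1 gives the matching upper bound.

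It remains to prove the upper bound for $0<\beta<\infty$. We use the classical saddlepoint method [18].

*Tilting.* Write $Y=X_1+R$, where $X_k=B_kx_k+\sqrt{U_k}Z_k$ and $R=\sqrt{v_0}Z_0+\sum_{k\ge2}X_k$. The $Z_k$ are independent standard Gaussian vectors. For $\zeta\in\mathbb R^d$ with $r=\|\zeta\|<\kappa$, put $c_k=\langle x_k,\zeta\rangle/r$, with $c_k=0$ if $r=0$. Then
$$
\Psi(\zeta):=\log\mathbf E\,e^{\langle\zeta,R\rangle}=\frac{v_0r^2}2+\sum_{k\ge2}\Lambda_{c_k}(r),
$$
$$
\langle\zeta,\nabla\Psi(\zeta)\rangle-\Psi(\zeta)=\frac{v_0r^2}2+\sum_{k\ge2}I_{c_k}(r)\ge nJ(r).\tag{12}
$$
The function $\Psi$ is smooth and strictly convex, and it tends to infinity as $r\uparrow\kappa$. For each $y$, the function $\langle\zeta,y\rangle-\Psi(\zeta)$ therefore has a unique maximizer $\zeta(y)$, and $\nabla\Psi(\zeta(y))=y$.

Let $\mu_\zeta$ be the probability density proportional to $e^{\langle\zeta,y\rangle}\mu(y)$. Then
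$$
\mu(y)=e^{\Psi(\zeta)-\langle\zeta,y\rangle}M_{c_1}(r)\,\mu_\zeta(y),\tag{13}
$$
and similarly for $\mu'$. Under the tilt the summands remain independent. Given $(B_k,U_k)$, the vector $X_k$ is still Gaussian with covariance $U_kI_d$. The event $B_k=1$ has probability at least $q_*$, and on it $U_k$ is exponential with mean $sw\ge s$. The receiver noise keeps covariance $v_0I_d$, so $\mu_\zeta,\mu'_\zeta\le(2\pi v_0)^{-d/2}$.

Fix $r_1\in(\kappa/2,\kappa)$. By (13), there is a constant $C$, independent of $K$ and of the updates, such that
$$
\mu'(y)\le Ce^{\Psi(\zeta)-\langle\zeta,y\rangle}\qquad\text{for all }y\text{ and all }\|\zeta\|\le r_1.\tag{14}
$$

**Lemma 5.** *As $K\to\infty$, $\mu_\zeta(\nabla\Psi(\zeta))/\mu'_\zeta(\nabla\Psi(\zeta))\to1$, uniformly over the updates and over $\|\zeta\|\le r_1$.*

*Proof:* Take any sequence of updates and tilts. It suffices to find a subsequence along which the ratio tends to 1.

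The tilted $X_k$ have uniformly bounded third moments, because $r_1<\kappa$. Their covariances are at least $q_*sI_d$. The tilted law of $R$ is the same for both databases and has mean $\nabla\Psi(\zeta)$. Pass to a subsequence on which its covariance divided by $n$ tends to a positive definite matrix $\Sigma$. By Lyapunov's central limit theorem, $(Y-\nabla\Psi(\zeta))/\sqrt n$ converges in law to $\mathcal N(0,\Sigma)$ under both tilted laws.

Under the tilt we also have
$$
\big|\mathbf E\,e^{i\langle\xi,X_k\rangle}\big|\le\mathbf E\,e^{-U_k\|\xi\|^2/2}\le1-\frac{q_*\|\xi\|^2}{\kappa^2+\|\xi\|^2}.
$$
For $\|\xi\|\le\kappa\sqrt n$, the characteristic function of the normalized sum thus has modulus at most $e^{-q_*\|\xi\|^2/(2\kappa^2)}$. Elsewhere its modulus is at most $e^{-nq_*/2-v_0\|\xi\|^2/(2n)}$, whose integral tends to zero. By Fourier inversion and dominated convergence, both $n^{d/2}\mu_\zeta(\nabla\Psi(\zeta))$ and $n^{d/2}\mu'_\zeta(\nabla\Psi(\zeta))$ tend to $\det(2\pi\Sigma)^{-1/2}$. ∎

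*The main region.* Let $\mathcal Y=\{y:\|\zeta(y)\|\le r_1\}$. Since $\|\nabla\Psi(\zeta)\|=O(n)$ for $\|\zeta\|\le r_1$, this set has volume $O(n^d)$.

For $y\in\mathcal Y$, put $r=\|\zeta(y)\|$. Equation (13), Lemma 5 and the monotonicity of $M_c$ in $c$ give $\log(\mu(y)/\mu'(y))\le L(r)+o(1)$. Equations (12) and (14) give $\mu'(y)\le Ce^{-nJ(r)}$. Therefore
$$
\int_{\mathcal Y}\mu^\alpha\mu'^{\,1-\alpha}\le O(n^d)\,\exp\big(\alpha\,[\mathcal E(\alpha/n)+o(1)]\big).\tag{15}
$$

*The remaining region.* For $y\notin\mathcal Y$, let $\tilde\zeta=r_1\zeta(y)/\|\zeta(y)\|$. The concave function $a\mapsto\langle a\tilde\zeta,y\rangle-\Psi(a\tilde\zeta)$ attains its maximum at some $a>1$. Hence $\langle\tilde\zeta,y\rangle\ge\langle\tilde\zeta,\nabla\Psi(\tilde\zeta)\rangle$, and (12) and (14) give $\mu'(y)\le Ce^{-nJ(r_1)}$.

Now apply (14) with $\zeta$ of norm $\kappa/2$ in the direction of $y$. This gives $\mu'(y)\le Ce^{nC_0-\kappa\|y\|/2}$, where $C_0=v_0\kappa^2/8+\Lambda_1(\kappa/2)$ does not depend on $r_1$. Integrate the geometric mean of the two bounds, and use $\mu/\mu'\le e^{2\ell_d}$ from Theorem 1:
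$$
\int_{\mathcal Y^c}\mu^\alpha\mu'^{\,1-\alpha}=O\big(e^{2\alpha\ell_d-n(J(r_1)-C_0)/2}\big).
$$
By (11), we can choose $r_1$ with $J(r_1)>C_0+4\beta\ell_d$. This integral then tends to zero. All the estimates are uniform in the updates, so (15) gives $\limsup\epsilon^*(\alpha)/\tau\le\mathcal E(\beta)$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

*Corollary 1.* We have $L(r)=r\int_{-1}^1q_c\,dc\le2rq_1$. Also $q_1\le e^{2r}q_c$ for $|c|\le1$, and $q_1\le pwe^r$ because $M_1\ge1$. With (11), this gives $L(r)^2\le4p\kappa^2e^{3\kappa}J(r)$.

For `idle`, $p\kappa^2=2p^2/u$. Since $L-J/\beta\le\beta L^2/(4J)$ for $r>0$,
$$
\mathcal E(\beta)\le e^{3\kappa}\,\frac{2p^2\beta}u\qquad\text{for all }\beta>0.
$$
Theorem 3 now gives the upper bound, and (6) gives the lower bound.

For constant variance $\bar v$, take $\|x\|=1$ and set all other vectors to zero. Keeping only the component of $\mu$ centered at $x$ gives $\int\mu^\alpha\mu'^{\,1-\alpha}\ge p^\alpha e^{\alpha(\alpha-1)/(2\bar v)}$. Letting $\alpha\to\infty$ proves the last claim. ∎

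*Corollary 2.* In the full-power setting, write $Q_\omega(\lambda)=u/p^2$. For fixed finite $\alpha$, (6) and (7) give
$$
\frac{K\epsilon^*(\alpha)}\tau\to\frac{2\alpha}{Q_\omega(\lambda)},\qquad\frac{K\cdot\mathrm{MSE}}{W^2}\to e^\lambda-1+d\,Q_\omega(\lambda).
$$
The function $Q_0(\lambda)=e^\lambda/(d\lambda)$ tends to infinity as $\lambda\downarrow0$, and $Q_0(\lambda)<Q_\omega(\lambda)$ for $\omega>0$. Hence the smallest solution $\lambda_0$ of $Q_0(\lambda_0)=Q_\omega(\lambda)$ satisfies $\lambda_0<\lambda$.

For `idle` at $\lambda_0$, the first limit is unchanged and the second is strictly smaller. For $\lambda'$ slightly below $\lambda_0$, both limits are strictly smaller. For $\alpha=\infty$ and large $K$, Theorem 1 gives $\tau\sqrt{8d\lambda'}<\tau\sqrt{8d\lambda}$. ∎

## References

[1] B. Kim, H. Seo, and W. Choi, "Privacy-enhanced over-the-air federated learning via client-driven power balancing," arXiv:2410.05907, 2024.

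[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, vol. 19, no. 3, 2020.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[5] I. Mironov, "Rényi differential privacy," in *Proc. IEEE CSF*, 2017.

[6] Y.-X. Wang, B. Balle, and S. P. Kasiviswanathan, "Subsampled Rényi differential privacy and analytical moments accountant," in *Proc. AISTATS*, 2019.

[7] I. Mironov, K. Talwar, and L. Zhang, "Rényi differential privacy of the sampled Gaussian mechanism," arXiv:1908.10530, 2019.

[8] J. Birrell, R. Ebrahimi, R. Behnia, and J. Pacheco, "Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement," arXiv:2408.10456, 2024.

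[9] B. Hasırcıoğlu and D. Gündüz, "Private wireless federated learning with anonymous over-the-air computation," in *Proc. IEEE ICASSP*, 2021.

[10] M. S. E. Mohamed, W.-T. Chang, and R. Tandon, "Privacy amplification for federated learning via user sampling and wireless aggregation," arXiv:2103.01953, 2021.

[11] V. Feldman, A. McMillan, and K. Talwar, "Counting on dummies: Privacy amplification with observable counts and truncated batches," arXiv:2610.42139, 2026.

[12] H. Liang *et al.*, "Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station," arXiv:2510.23463, 2025.

[13] D. F. Andrews and C. L. Mallows, "Scale mixtures of normal distributions," *J. Roy. Statist. Soc. B*, vol. 36, no. 1, 1974.

[14] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, 2014.

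[15] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[16] M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke, "Composable and versatile privacy via truncated CDP," in *Proc. ACM STOC*, 2018.

[17] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. ACM STOC*, 2010.

[18] H. E. Daniels, "Saddlepoint approximations in statistics," *Ann. Math. Statist.*, vol. 25, no. 4, 1954.
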